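# Tight Competitive Ratios for Metrical Task Systems with Fixed Landmark Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Without predictions, the deterministic competitive ratio of metrical task systems (MTS) is $2n-1$ on every $n$-state metric. Li, Li, and He (2026) supply the algorithm with the optimal remaining cost at $m$ fixed landmark states and bound its additive excess, which grows with the horizon. We ask how this information changes the competitive ratio. On every unweighted graph of bounded doubling dimension, $m$ landmarks give ratio $O\big((n/m)/\log(2n/m)\big)$, so one value per round already makes the ratio sublinear. On the unit-spaced line this is tight, including the logarithm. There we determine the ratio up to constant factors for every landmark set and every error bound. With exact values and covering radius $r\ge2$, it is $\Theta(r/\log r)$ for absolute values and $\Theta(r)$ for relative values. On general metrics with $k$ unreported states, the worst-case ratio is exactly $2k-1$.

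## 1 Introduction

In a metrical task system, an online algorithm serves each task at a state of its choice and pays for both movement and service. Borodin, Linial, and Saks (1992) proved that the best deterministic competitive ratio is $2n-1$, whatever the geometry of the $n$ states.

The ratio falls to one if the algorithm knows the optimal remaining cost from every state. Coester, Tudose, and Turoczy (2026) use these *canonical dual values* as a prediction target. Li, Li, and He (2026) retain them only on a fixed set $L$ of landmarks. With exact values, they bound the excess over the optimum by $O(Tr(L))$, where $T$ is the horizon and $r(L)$ is the covering radius. They also show that this order is optimal for sparse landmarks on a line.

Such a bound gives no competitive ratio, because the optimum need not grow with $T$. Indeed, their value-greedy policy can have unbounded ratio. Take two states at distance one, start at the only landmark, and charge it one unit in every round. The policy never moves, while the optimum pays one in total. This raises our question:

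> *How much of the classical ratio $2n-1$ remains when future costs are known at a few fixed states?*

**Our contributions.**

- **Competitive guarantees.** On doubling graphs, $m$ landmarks give ratio $O\big((n/m)/\log(2n/m)\big)$. The bound tolerates errors as large as a fixed power of $n/m$ (Theorem 3).
- **Matching bounds on the line.** For every landmark set of covering radius $r$ and every error bound $\delta$, the ratio is
$$\Theta\left(\min\left\{n,\ \frac{1+r+\delta}{\log\big(2+r/(1+\delta)\big)}\right\}\right).$$
The lower bound allows the whole prediction table to be announced in advance (Theorem 4).
- **Interface separation.** For sparse landmarks on a line, absolute and relative values have the same order of additive excess. Their competitive ratios differ by a factor $\Theta(\log r)$. On a geometrically spaced line with one landmark, the ratios are at most $9$ and exactly $2n-1$ (Theorem 5).
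- **General metrics.** With $k$ unreported states, the worst-case ratio is exactly $2k-1$ (Theorem 6). Li et al. proved the case $k=1$.

## 2 Problem Setup

**Metrical task systems.** Let $(M,d)$ have $n$ states and diameter $D$. Starting at $s_0$, a policy sees $c_t:M\to\mathbb R_{\ge0}$ in round $t=1,\dots,T$, chooses $s_t$, and pays $d(s_{t-1},s_t)+c_t(s_t)$. All policies are deterministic. A policy is $C$-competitive if $\mathrm{ALG}\le C\cdot\mathrm{OPT}+\beta$ on every episode, where $\beta$ is independent of the episode and its length.

A task *forbids* a state by charging it $2D+1$ more than the most expensive allowed state. Optimal paths never use forbidden states.

**Canonical dual values.** The optimal costs remaining after each round satisfy
$$w_T=0,\qquad w_{t-1}(x)=\min_y\{d(x,y)+c_t(y)+w_t(y)\}.$$
Each $w_t$ is $1$-Lipschitz, and $w_0(s_0)=\mathrm{OPT}$.

**Landmarks and predictions.** Fix a nonempty $L\subseteq M$ and put $r(L)=\max_x d(x,L)$. We use the two interfaces of Li et al., allowing bounded error in the first. Before the move in round $t$:

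- The *Raw* interface reveals $v_t\in\mathbb R^L$ with $|v_t(\ell)-w_t(\ell)|\le\delta$ for every $\ell\in L$. The bound $\delta$ is known, and $v_T=0$.
- The *Relative* interface reveals the exact differences $w_t(\ell)-w_t(\ell_0)$ for a fixed $\ell_0\in L$.

Write $\mathrm{Raw}_\delta(M,L)$ and $\mathrm{Rel}(M,L)$ for the infima of the achievable ratios.

**Geometry.** A *graph* is a connected unweighted graph with its shortest-path metric. It is *$\lambda$-doubling*, for $\lambda\ge2$, if every ball $B(x,R)$ is covered by at most $\lambda$ balls of radius $R/2$. The *unit line* $\{0,\dots,n-1\}$ is $3$-doubling.

## 3 Restarting at Landmarks

Our policy searches in a predetermined order. It uses the predictions only to decide when and where to start again.

**Schedules.** Following Borodin et al. (1992), let round $t$ occupy the time interval $(t-1,t]$, with service charged at rate $c_t$, and allow instantaneous moves within a round. An ordinary policy can simulate this at no greater cost: it serves each task at the cheapest state occupied during that round.

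A *schedule* is a finite list of instructions of two kinds: move to a given state, or wait until a given positive service cost has been paid.

**The restart policy.** Fix $C>1$ and, for each landmark, a schedule starting there. Serve round one at its cheapest state and move to any landmark. Then proceed in phases.

Suppose a phase starts at landmark $a$ at time $s$, and let $A_t$ be its cost up to time $t$. At the start of round $t>s$, test whether some $b\in L$ satisfies
$$2A_{t-1}+\min_y\{d(a,y)+c_t(y)+d(y,b)\}\le C\,\big(v_s(a)-v_t(b)\big).\tag{1}$$
If so, return to $a$, serve the task at the minimizing $y$, move to $b$, and start a new phase. Otherwise, continue the schedule of $a$ during round $t$.

For the analysis, let $x_s=a,x_{s+1},\dots,x_T$ be an optimal continuation from the start of the phase. Let $\gamma_t$ be its cost through round $t$.

**Lemma 1 (Restart test).** *If the test fails in round $t$, then*
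$$(C-1)\big(\gamma_t-d(x_t,L)\big)<2A_{t-1}+2d(x_t,L)+2C\delta.\tag{2}$$
*If no phase ever finishes its schedule, the policy is $C$-competitive.*

*Proof.* Let $b$ be a landmark nearest to $x_t$. The minimum in (1) is at most $\gamma_t+d(x_t,L)$. Since $w_s(a)=\gamma_t+w_t(x_t)$, Lipschitzness gives
$$v_s(a)-v_t(b)\ge\gamma_t-d(x_t,L)-2\delta.$$
Substituting both bounds into the negation of (1) gives (2).

A phase that ends costs at most the left side of (1). The right sides telescope to at most $C(w_1(a_1)+2\delta)$, where $a_1$ is the first landmark. Round one costs at most $\min c_1+2D$, and $\min c_1+w_1(a_1)\le\mathrm{OPT}+D$. The last phase costs at most one full schedule, which is a constant. ∎

**Searching a cell.** Inequality (2) confines the optimal continuation to an approximate Voronoi cell
$$X_a(u)=\{x:d(a,x)\le d(x,L)+u\}.$$
The following bound is sublinear in the size of this cell.

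**Proposition 2 (Cell bound).** *Let $M$ be a $\lambda$-doubling graph and $J\ge1$ an integer. Put*
$$\rho=2^JJ\lceil1+2\delta\rceil,\qquad V=\max_{a\in L}|X_a(9\rho)|,\qquad V'=\max_z|B(z,4\rho)|.$$
*Then $\mathrm{Raw}_\delta(M,L)\le200(\lambda^3V/J+V')$.*

**Theorem 3 (Doubling graphs).** *For every $\lambda$-doubling graph and every $1\le m\le n$, there is a set $L$ of at most $m$ landmarks such that*
$$\mathrm{Raw}_\delta(M,L)=O_\lambda\left(\frac{n/m}{\log(2n/m)}\right)\qquad\text{for all }\delta\le(n/m)^{1/(4\log_2\lambda)}.$$

**Proof sketch.** Subtract the optimal continuation's distance from $a$ from its cost, so that outward moves become free. By (2), this reduced cost is roughly at most $2/C$ times the cost of the phase.

Divide the cell into $J$ parts of size about $V/J$, ordered outward, and sweep the $j$th part a number of times proportional to $2^j$. The sweep costs grow geometrically. Hence, for $C$ of order $V/J$, the continuation cannot afford to stay in the current part. It also cannot afford to move far inward. Finishing the schedule would leave it nowhere to be.

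A clustering argument gives cells of size $O_\lambda(n/m)$ and permits $J=\Omega_\lambda(\log(2n/m))$. Appendix A has the full proofs.

## 4 Tight Bounds on Lines and Prediction Interfaces

**Theorem 4 (Every landmark set on the unit line).** *Let $M$ be the unit line, let $L$ be nonempty, and put $r=r(L)$. For every $\delta\ge0$,*
$$\mathrm{Raw}_\delta(M,L)=\Theta\left(\min\left\{n,\ \frac{1+r+\delta}{\log\big(2+r/(1+\delta)\big)}\right\}\right),$$
*with universal constants. The lower bound holds even if all predictions are revealed before round one.*

The best $m$ landmarks have $1+r=\Theta(n/m)$, so Theorem 3 is tight on the line for every $m$. In particular, one exact value per round gives $\Theta(n/\log n)$. For large $r$ and any fixed $\varepsilon>0$, errors up to $r^{1-\varepsilon}$ change the ratio by only a constant factor.

**Proof idea.** The adversary charges the policy's current state in almost every round, but it must honor the values it announced. Each exact value promises that some path from the landmark has precisely the stated cost, and that no path is cheaper.

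We keep the promised paths of age about $2^j$ in a *room* of $K$ states. During about $K2^j$ charges, some state of the room receives fewer than $2^j$. A toll then raises the room's cheapest traversal cost to a prescribed amount. Older paths merge in rooms farther from the landmark. After about $\log r$ levels, the adversary can afford a complete reset. The rooms fit when $K\log r$ is of order $r$, and the resulting ratio is $\Omega(K)$. Appendix B gives the construction and rules out shortcuts between rooms.

**Absolute and relative values.** Test (1) compares values from different rounds. The Relative interface does not report such differences, and it cannot match the resulting ratios.

**Theorem 5 (Interface separation).**

1. *On the unit line, $2r(L)-1\le\mathrm{Rel}(M,L)=O(1+r(L))$ for every nonempty $L$.*
2. *For $M=\{0,2,4,8,\dots,2^{n-1}\}\subset\mathbb R$ and $L=\{0\}$, we have $\mathrm{Raw}_0(M,L)\le9$ and $\mathrm{Rel}(M,L)=2n-1$.*

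Appendix C proves both parts.

## 5 General Metrics

Without geometric assumptions, the worst case behaves as though the landmarks had been deleted from the state space.

**Theorem 6 (Unreported states).** *If $|M\setminus L|=k\ge1$, then $\mathrm{Raw}_0(M,L)\le2k-1$. For all $k,m\ge1$ and $\varepsilon>0$, some metric with $m$ landmarks and $k$ other states has $\mathrm{Raw}_0(M,L)\ge2k-1-\varepsilon$.*

**Proof sketch.** Exact values identify the first round in which an optimal continuation uses a landmark. Until then, the policy runs the work function algorithm on the other $k$ states. Each restart creates an additive term, and these terms telescope.

Appendix D gives the proof. It also shows that every landmark set in a complete graph leaves ratio at least $(k-1)/2$, so Theorem 3 needs a geometric assumption.

## 6 Related Work

**Classical MTS.** We use the theorem of Borodin et al. (1992) that the deterministic ratio without predictions is $2n-1$ on every $n$-state metric. Appendix D adapts the standard work function potential (Borodin and El-Yaniv, 1998) and the technique of averaging several offline paths (Manasse, McGeoch, and Sleator, 1990).

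**Value predictions.** Coester et al. (2026) bound the excess by the Bellman residuals of predictions at all states. The closest work is Li et al. (2026), who introduced fixed landmarks and the two interfaces. They separated the interfaces on two states and proved bounded excess when one state is unreported. We borrow their device of joining gadgets by resets so that earlier values reveal nothing. Their gadget hides one binary choice, whereas ours must withstand a long adaptive search.

**Other limited information.** Antoniadis et al. (2023) predict actions, and Sadek and Eliáš (2024) reduce how often such predictions are requested. Emek et al. (2011) allow arbitrary advice bits. These sources can name a good state, while ours reports a prescribed quantity at prescribed states.

**Geometric tools.** Reweighting by distances to landmarks is standard in shortest-path search (Goldberg and Harrelson, 2005). Our placement uses the quorum clustering of Carmi et al. (2005), together with the idea of confining Voronoi cells by guard sites (Bhattiprolu and Har-Peled, 2016; Backurs and Har-Peled, 2020). Merging paths by age resembles the exponential histograms of Datar et al. (2002).

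## 7 Conclusion

Fixed landmark values make the deterministic ratio depend on geometry. In the worst case, each landmark subtracts two from the ratio. On doubling graphs, $m$ landmarks divide it by at least a constant times $m\log(2n/m)$, which is optimal on the line. We have not determined the ratio of every individual doubling graph, and the square grid is a natural next case. Randomized policies and unknown error bounds are also outside our results.

## Appendix A: Upper-Bound Proofs

### A.1 Sweeps

Fix a state $a$ of a graph and put $h=d(a,\cdot)$. View an offline path as a walk that goes from $x_{t-1}$ to $x_t$ along a shortest path just after time $t-1$.

The *reduced cost* of a portion from $p$ to $p'$ is its movement and service cost plus $h(p)-h(p')$. It is additive and nonnegative. An edge contributes zero if it increases $h$, and at least one otherwise.

**Lemma 7 (Ordered tours).** *Given a connected graph on $N$ vertices and any real function $h$ on them, the vertices can be listed so that $x$ precedes $y$ whenever they are adjacent and $h(x)<h(y)$. From any prescribed root, some such list can be followed by a closed walk of at most $4(N-1)$ edges.*

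*Proof.* Walk around a spanning tree and process each unlisted vertex on arrival. To process $x$, repeat the following while $x$ has an unlisted neighbor of smaller $h$: step to that neighbor, process it, and step back. Then list $x$.

Since $h$ decreases along nested calls, each vertex is processed once. The tree walk and the recursive calls each use at most $2(N-1)$ edges. ∎

A *sweep* of a ball $B$ follows this walk in the subgraph induced by $B$, starting from the center. When a vertex is listed, the sweep waits there until it has paid service cost one. A sweep costs at most $5|B|$.

**Lemma 8 (Sweeps).** *A walk that stays in $B$ throughout a sweep incurs reduced cost at least one during it.*

*Proof.* We may assume that every edge used increases $h$, so the walk only advances in the list. Take the least $i$ such that the walk has index at most $i$ at the end of the $i$th wait. By minimality, it has index at least $i$ at the start of that wait. It therefore spends the entire wait at the $i$th vertex and pays one. ∎

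### A.2 Proof of Proposition 2

The cell $X_a(u)$ contains every shortest path from $a$ to any of its states. Hence cells are connected and $r(L)<V$. Put
$$U=\lambda^3V/J+V',\qquad C=200U,\qquad\theta_j=2^jJ\lceil1+2\delta\rceil\quad(1\le j\le J).$$
Then $\max\{2J,4\delta\}\le\theta_j\le\rho$.

**The schedule.** Let $\mathcal N\subseteq X_a(\rho)$ be a maximal set containing $a$ with pairwise distances greater than $\rho$. For $z\in\mathcal N$, put $B_z=B(z,4\rho)$.

Since $d(a,\cdot)-d(\cdot,L)$ is $2$-Lipschitz, $B_z\subseteq X_a(9\rho)$. Any ball of radius $4\rho$ is covered by $\lambda^3$ balls of radius $\rho/2$, so it contains at most $\lambda^3$ points of $\mathcal N$. Therefore
$$\sum_{z\in\mathcal N}|B_z|\le\lambda^3V\le JU.$$

Join two points of $\mathcal N$ when their distance is at most $5\rho$. This auxiliary graph is connected because $X_a(\rho)$ is. List and visit its vertices by Lemma 7, starting from $a$. If $|\mathcal N|\ge2$, every $B_z$ has more than $\rho$ states. So in all cases the travel costs at most $20\rho(|\mathcal N|-1)\le20JU$.

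Assign $z$ to *stage* $j=\lceil\sigma_z/U\rceil\le J$, where $\sigma_z$ is the total size of the balls listed up to and including $B_z$. When $z$ is listed, sweep $B_z$ exactly $\theta_j$ times.

The balls in one stage have total size at most $U+V'\le2U$. The schedule through stage $j$ therefore costs at most
$$20JU+\sum_{i\le j}10U\theta_i\le30U\theta_j.$$

**The schedule cannot finish.** Suppose that it finishes in some phase, and consider the optimal continuation up to that time. If the sweeps of a stage-$j$ ball end in round $t$, then (2) gives
$$199U\big(\gamma_t-d(x_t,L)\big)<60U\theta_j+2V+400U\delta\le161U\theta_j.$$
Thus $\gamma_t-d(x_t,L)<\theta_j$. This has two consequences.

First, the walk has reduced cost $\gamma_t-h(x_t)<\theta_j\le\rho$ through round $t$. By Lemma 8, it is outside $B_z$ at some point during the sweeps of $B_z$.

Second, every vertex $p$ visited through round $t$ satisfies
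$$h(p)\le\gamma_t-d(p,x_t)<d(p,L)+\rho.$$
So the walk stays in $X_a(\rho)$.

We now show, by induction along the list, that the walk avoids $B(z,\rho)$ from the end of the sweeps of $B_z$ onward. Suppose instead that it then visits $p'\in B(z,\rho)$. After the sweeps began and before this visit, it passed a vertex $p$ with $d(p,z)=4\rho$. The reduced cost between the two visits is less than $\rho$, so
$$h(p)<h(p')+\rho-d(p,p')\le h(z)-\rho.$$
Choose $y\in\mathcal N$ within distance $\rho$ of $p$. Then $h(y)<h(z)$ and $d(y,z)\le5\rho$, so $y$ precedes $z$. The visit to $p$ contradicts the induction hypothesis for $y$.

At the end of the schedule, the walk is in $X_a(\rho)$ but in none of the balls $B(z,\rho)$. This contradicts the maximality of $\mathcal N$. Lemma 1 completes the proof. ∎

### A.3 Landmark placement

**Lemma 9 (Small cells).** *Let $Q$ be an integer. If every ball of radius $15\rho$ in a $\lambda$-doubling graph has fewer than $Q$ states, then some nonempty $L$ with $|L|\le\max\{1,\lambda^3n/Q\}$ has $|X_a(9\rho)|<Q$ for all $a\in L$.*

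*Proof.* If $n<Q$, take any single landmark. Otherwise, repeat the following while at least $Q$ states are unmarked. Choose a ball $B(y_i,R_i)$ of least radius containing at least $Q$ unmarked states, and mark its states. Add to $L$ the centers of at most $\lambda^3$ balls of radius $3R_i/8$ covering $B(y_i,3R_i)$.

There are at most $n/Q$ steps, and each $R_i$ is an integer greater than $15\rho$. Fix $X=X_a(9\rho)$. For every $i$,
$$x\in X\cap B(y_i,3R_i)\quad\Longrightarrow\quad d(a,x)\le3R_i/8+9\rho<R_i.\tag{3}$$

If no state of $X$ is ever marked, then $|X|<Q$. Otherwise, let $i$ be the first step that marks one. Applying (3) to that state gives $B(a,R_i)\subseteq B(y_i,3R_i)$. Applying (3) again shows that $X$ has no state at distance exactly $R_i$ from $a$. By connectivity, $X\subseteq B(a,R_i-1)$. All of $X$ was unmarked before step $i$, so the minimality of $R_i$ gives $|X|<Q$. ∎

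*Proof of Theorem 3.* Put $\alpha=1/(4\log_2\lambda)$. It suffices to treat $\delta=(n/m)^\alpha$. Choose
$$Q=\left\lceil\max\{960^{1/\alpha},\lambda^3n/m\}\right\rceil,\qquad J=\lfloor\log_4(Q^\alpha/240)\rfloor\ge1.$$
Then $\rho\le4^J\cdot4Q^\alpha\le Q^{2\alpha}/60$.

Repeated halving shows that a ball of radius $R\ge1$ has at most $(4R)^{\log_2\lambda}$ states. Balls of radius $15\rho$ therefore have at most $\sqrt Q$ states. Lemma 9 supplies at most $m$ landmarks, and Proposition 2 gives ratio at most
$$200(\lambda^3Q/J+\sqrt Q)=O_\lambda(Q/\log Q).$$
Finally, $Q=\Theta_\lambda(n/m)$. ∎

*Proof of the upper bound in Theorem 4.* Put $y=2+r/(1+\delta)$ and $J=\max\{1,\lfloor\frac14\log_2y\rfloor\}$. Then $\rho=O((1+\delta)\sqrt y)$. On the line, $V\le2(r+9\rho)+1$ and $V'\le8\rho+1$. Proposition 2 gives ratio
$$O(r/J+\rho)=O\big((1+\delta)y/\log y\big).$$
It also gives $O(n)$, since $V,V'\le n$. ∎

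## Appendix B: Full Proof of the Line Lower Bound

**Proposition 10 (Values announced in advance).** *Consider the line $\{0,\dots,N\}$ with $N\ge24(1+\delta)$. For every integer $G\ge1$, there are a horizon $T$ and numbers $F_1,\dots,F_{T-1}$ with the following property. For every policy, some episode forbids state $0$ in all rounds, satisfies $|w_t(0)-F_t|\le\delta$ for $1\le t<T$, and has*
$$\mathrm{OPT}\le(3G+1)N,\qquad\mathrm{ALG}\ge\frac{GN^2}{384\log_2\big(N/(1+\delta)\big)}.$$

We prove this in Sections B.1–B.3. Throughout, a move from $x$ to $y$ has reduced cost $q(x,y)=2(x-y)_+$, and service costs are unchanged. The actual cost of a path is its reduced cost plus its net displacement to the right.

### B.1 The gadget

Set
$$\theta=1+\lfloor\delta\rfloor,\qquad J=\left\lfloor\log_2\frac N{12\theta}\right\rfloor,\qquad K=\left\lfloor\frac N{4J}\right\rfloor.$$
Then $1\le J\le\log_2(N/(1+\delta))$, $N/24<\theta2^J\le N/12$, and $K\ge\max\{2,N/(8J)\}$.

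**Zones.** Starting at state $1$, lay out zones
$$Z_{0,0},\ Z_{0,1},\ Z_{1,0},\ Z_{1,1},\ \dots,\ Z_{J-1,1}$$
from left to right. Each has $K$ consecutive states. Each level-$j$ zone is preceded by a buffer of $3\theta2^j$ states. The layout fits because $2JK+6\theta2^J\le N$. Moving from a level-$j$ zone to any zone on its left has reduced cost at least $6\theta2^j$.

**Rooms.** A gadget opens with a round allowing only state $1$ and closes with a round allowing only state $N$, both at zero service cost. Between them are $2^J$ *slots*, numbered from zero. Each slot has $K\theta-1$ *attack rounds* followed by one *toll round*.

For $0\le j<J$ and $0\le p<2^{J-j}$, the level-$j$ *room* $(j,p)$ occupies $Z_{j,\,p\bmod2}$. It is open during slots $p2^j,\dots,(p+1)2^j-1$. During the slots, all states outside open rooms are forbidden. Give each room the label
$$\phi(j,p)=\theta\big(4(2^J-p2^j)+2^{j+1}\big).$$

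The *successor* $R^+$ of $R=(j,p)$ is defined as follows.

| Case | $R^+$ | $\phi(R)-\phi(R^+)$ |
|---|---|---|
| $p$ even | $(j,p+1)$ | $4\theta2^j$ |
| $p$ odd and $p<2^{J-j}-1$ | $(j+1,(p+1)/2)$ | $2\theta2^j$ |
| $p=2^{J-j}-1$ | the closing round at $N$, with label $0$ | $6\theta2^j$ |

In every case, $R^+$ opens just after $R$ closes and lies to its right.

**Costs.** An attack round charges one unit to the state the policy chose in the previous round, if that state is in an open room.

Let $g(R)$ be the least reduced cost of a path that stays in $R$ throughout its lifetime, with free choice of endpoints, counting only moves and attacks. Fewer than $K\theta2^j$ attacks occur during the lifetime of a level-$j$ room. Staying at its least attacked state shows that
$$g(R)<\theta2^j.\tag{4}$$
Since $g(R)$ is an integer, level-zero rooms have $g(R)\le\theta-1\le\delta$.

In the last round of $R$, charge each of its states the toll $\phi(R)-\phi(R^+)-g(R)$. This is positive by (4), and it is determined by earlier rounds. All other costs in open rooms are zero. Including the toll, the cheapest traversal of $R$ has reduced cost exactly $\phi(R)-\phi(R^+)$.

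### B.2 Switching rooms gives no shortcut

Let $x$ lie in a room $R$ that is open in round $t$. Let $g_t(x)$ be the least reduced cost, excluding the toll, of serving round $t$ at $x$ and staying in $R$ until it closes. Define
$$\psi_t(x)=\phi(R)-\big(g(R)-g_t(x)\big)_+.$$
Then $\phi(R)-g(R)\le\psi_t(x)\le\phi(R)$. In the first round of $R$, we have $\psi_t(x)=\phi(R)$. In its last round, $\psi_t(x)=c_t(x)+\phi(R^+)$.

Suppose rooms $R_1,R_2$ of levels $j_1<j_2$ are both open. Their lifetimes are nested, so their first slots satisfy $0\le i_1-i_2<2^{j_2}$. Hence
$$\theta2^{j_2}\le\phi(R_2)-\phi(R_1)\le6\theta2^{j_2}-2\theta2^{j_1}.$$
Together with (4), this gives
$$\psi\ge\phi(R_1)\quad\text{on }R_2,\tag{5}$$
$$\psi\ge\phi(R_2)-6\theta2^{j_2}\quad\text{on }R_1.\tag{6}$$

We claim that, for states $x,y$ allowed in consecutive slot rounds $t,t+1$,
$$\psi_t(x)\le c_t(x)+q(x,y)+\psi_{t+1}(y).\tag{7}$$
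Let $R=(j,p)$ be the room of $x$.

*Case 1: $R$ remains open.*

- If $y\in R$, then (7) follows from $g_t(x)\le c_t(x)+q(x,y)+g_{t+1}(y)$.
- If $y$ is in a room of higher level, (5) gives $\psi_{t+1}(y)\ge\phi(R)\ge\psi_t(x)$.
- If $y$ is in a room of lower level, then $q(x,y)\ge6\theta2^j$, and (6) gives (7).

*Case 2: round $t$ is the last round of $R$.* We need $\phi(R^+)\le q(x,y)+\psi_{t+1}(y)$.

- If $y\in R^+$, then $\psi_{t+1}(y)=\phi(R^+)$.
- If the room of $y$ has higher level than $R^+$, use (5).
- Otherwise, the room of $y$ has lower level than $R^+$ and opens together with it. Thus $\psi_{t+1}(y)\ge\phi(R^+)-4\theta2^j$. This room either has level below $j$, or is $(j,p+1)$ with $p$ odd. In both cases it lies to the left of $R$, so $q(x,y)\ge6\theta2^j$.

This proves (7). In the last slot round, $\psi_t=c_t$ on allowed states. By backward induction, serving round $t$ at $x$ and finishing the gadget through allowed states has reduced cost at least $\psi_t(x)$.

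### B.3 The announced values

Consider a path at state $0$ or $1$ just before a round of slot $i$. It can join the cheapest traversal of room $(0,i)$ at no reduced cost, then follow the cheapest traversals of the successive rooms. This finishes the gadget with reduced cost at most $\phi(0,i)$.

Conversely, (5) and Section B.2 give the lower bound
$$\phi(0,i)-g(0,i)\ge\phi(0,i)-\delta.$$
Before the first round of the slot, they give the lower bound $\phi(0,i)$. A whole gadget, entered from state $N$, therefore has optimal cost exactly
$$\Gamma=2(N-1)+\phi(0,0)\le3N,$$
whatever the policy does.

Concatenate $G$ gadgets. If round $t+1$ lies in slot $i$ of a gadget followed by $G'$ others, put
$$F_t=N+\phi(0,i)+G'\Gamma.$$
For an opening round, replace $\phi(0,i)$ by $\phi(0,0)$. For a closing round, replace it by zero. These numbers do not depend on the policy, and $F_t-\delta\le w_t(0)\le F_t$.

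We have $\mathrm{OPT}\le G\Gamma+N$. In each attack round, the policy pays at least one whether it moves or stays. Thus
$$\mathrm{ALG}\ge G2^J(K\theta-1)\ge\frac{GKN}{48}\ge\frac{GN^2}{384J}.$$
This proves Proposition 10. ∎

### B.4 Arbitrary landmark sets

Let $I$ be a nonempty proper interval of the unit line. Put $\pi(x)=d(x,M\setminus I)$ and $N=\max\pi$. Take an episode $c'$ on $\{0,\dots,N\}$ that always forbids $0$. Lift it to $M$ by using costs $c'_t\circ\pi$ on $I$ and forbidding all other states. For $t<T$, the two value functions satisfy
$$w_t(x)=(d(x,I)-1)_++w'_t(\pi(x)).\tag{8}$$

To see this, first suppose $d(x,I)\le1$. Projection by $\pi$ does not increase costs, and $x$ lies on a subpath that $\pi$ maps isometrically onto $\{0,\dots,N\}$. This proves both inequalities. From any other $x$, the first move of an optimal path passes through the nearer neighbor of $I$.

Once the prediction table is fixed, any policy on $M$ projects to a policy on $\{0,\dots,N\}$ of no greater cost. By (8), the two optima differ by at most $n$.

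*Proof of the lower bound in Theorem 4.* Suppose $r\ge24(1+\delta)$. Let $I$ be a maximal landmark-free interval containing a state at distance $r$ from $L$. Then $N=r$, and $\pi$ vanishes on $L$. Announce
$$v_t(\ell)=(d(\ell,I)-1)_++F_t.$$
By (8), this table has error at most $\delta$ on the lifted episode of Proposition 10. Letting $G\to\infty$ gives ratio $\Omega\big(r/\log(r/(1+\delta))\big)$.

If $r<24(1+\delta)$, the required bound is $\Omega(\min\{n,1+\delta\})$. Put $N=\min\{n-1,\lfloor\delta/2\rfloor\}$. If $N<24$, the trivial lower bound of one suffices. Otherwise, take $I=\{0,\dots,N-1\}$ and apply Proposition 10 with error parameter $N/24-1$. By (8) and Lipschitzness, the same formula for $v_t$ has error at most $N+N/24\le\delta$ at every landmark. The ratio is $\Omega(N)$. ∎

## Appendix C: Proof of the Interface Separation

### C.1 The unit line

**Lower bound.** Assume $r=r(L)\ge1$ and use the landmark-free interval from Section B.4. By (8), all lifted episodes of a given length have the same relative landmark values. Project the policy by $\pi$ and replace visits to $0$ by visits to $1$. This gives a prediction-free policy on $\{1,\dots,r\}$ of no greater cost. Its ratio is at least $2r-1$ by the theorem of Borodin et al. (1992).

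**Upper bound.** Extend the reported differences $v_t$ by
$$\widehat w_t(x)=\min_{\ell\in L}\{v_t(\ell)+d(x,\ell)\}.$$
By Lipschitzness, the values of $\widehat w_t-w_t$ lie in an interval of length $2r$ (Li et al., 2026, Lemma 1).

Use phases that may start at any state, beginning with $s_0$ at time zero. For a phase starting at $a$ at time $s$, let $W_t(x)$ be the least cost of serving rounds $s+1,\dots,t$ from $a$, with round $t$ served at $x$.

While $\min W_t<4r+1$, repeatedly sweep $B(a,4r+1)$. A path attaining this minimum stays in the ball, and its reduced cost is at most its cost. By Lemma 8, at most $4r$ sweeps finish. The sweeping therefore costs $O((1+r)^2)$.

In the first round with $\min W_t\ge4r+1$, return to $a$ and serve the task at a minimizer $b$ of $W_t+\widehat w_t$. Start a new phase there. The last move and service cost at most $W_t(b)$, so the phase costs $O(1+r)\,W_t(b)$. Since $w_s(a)=\min(W_t+w_t)$,
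$$w_s(a)-w_t(b)\ge W_t(b)-2r\ge W_t(b)/2.$$
The left sides telescope to at most $\mathrm{OPT}$. The last phase costs $O((1+r)^2)$. ∎

### C.2 The geometric line

With one landmark, the Relative interface always reports zero, so its ratio is $2n-1$.

For the Raw interface, write $p_0=0$ and $p_i=2^i$ for $i\ge1$. Take $C=9$. For $i=0,\dots,n-1$, the schedule moves to $p_i$ and waits until it has paid $2^i$. Its cost through wait $i$ is at most $3\cdot2^i$.

Suppose the schedule finishes. Take the least $i$ such that the optimal continuation is at a state at most $p_i$ when wait $i$ ends, say in round $t$. When that wait starts, the continuation is at a state at least $p_i$. It therefore either stays at $p_i$ and pays $2^i$, or makes a leftward move of length at least $2^{i-1}$.

The quantity $\gamma_t-x_t$ equals its service cost plus twice its leftward travel, so $\gamma_t-x_t\ge2^i$. But (2) gives $8(\gamma_t-x_t)<6\cdot2^i+2\cdot2^i$, a contradiction. Lemma 1 gives ratio $9$. ∎

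## Appendix D: Proofs for General Metrics

### D.1 The upper bound in Theorem 6

Let $S=M\setminus L$ and define
$$\Psi(a)=2\sum_{x\in S}d(a,x)-2d(a,S).$$
This is the maximum, over $z\in S$, of $2\sum_{x\in S\setminus\{z\}}d(a,x)$. It is therefore $(2k-2)$-Lipschitz.

**Policy.** Handle round one as in Section 3. In a phase starting at landmark $a$ at time $s$, define functions on $M$ by
$$W_s(x)=d(a,x),\qquad W_t(x)=\min_{y\in S}\{W_{t-1}(y)+c_t(y)+d(y,x)\}.$$
They are $1$-Lipschitz and nondecreasing in $t$. Let $z_s$ be a state of $S$ nearest to $a$. In round $t$, check whether some landmark $b$ satisfies
$$W_{t-1}(b)+c_t(b)+w_t(b)=w_s(a).\tag{9}$$
If so, serve the task at $b$ and start a new phase. Otherwise, serve it at a state $z_t\in S$ attaining the minimum that defines $W_t(z_{t-1})$.

**Cost within a phase.** Put $\Phi_t=2\sum_{x\in S}W_t(x)-W_t(z_t)$. Then
$$d(z_{t-1},z_t)+c_t(z_t)=W_t(z_{t-1})-W_{t-1}(z_t)\le\Phi_t-\Phi_{t-1}.$$
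The inequality holds because the increments of $W$ at $z_{t-1}$ and $z_t$ sum to at most twice its total increment on $S$. Since $\Phi_s-d(a,z_s)=\Psi(a)$, the phase costs at most $\Phi_t-\Psi(a)$ through round $t$.

**Cost of restarting.** Suppose (9) first holds in round $t>s+1$. Write $W=W_{t-1}$ and $z=z_{t-1}$, and put
$$E(x)=W(b)+d(b,x)-W(x)\ge0.$$
Some $y\in S$ satisfies $W(b)=W(y)+d(y,b)$, so $E(y)\ge2d(b,S)$. Hence
$$\begin{aligned}\Phi_{t-1}+d(z,b)&=(2k-1)W(b)+2\sum_{x\in S}d(b,x)-\Big(2\sum_{x\in S}E(x)-E(z)\Big)\\&\le(2k-1)W(b)+\Psi(b).\end{aligned}$$
By (9), the whole phase costs at most
$$(2k-1)\big(w_s(a)-w_t(b)\big)+\Psi(b)-\Psi(a).\tag{10}$$
If $t=s+1$, the phase costs $d(a,b)+c_t(b)$, and (10) follows from the Lipschitz bound on $\Psi$.

If the last phase never ends, an optimal continuation serves all its tasks in $S$, since its first use of a landmark would satisfy (9). Then $\Phi_T\le(2k-1)(w_s(a)+D)$. Summing over the phases gives $\mathrm{ALG}\le(2k-1)\mathrm{OPT}+O(kD)$. ∎

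### D.2 The lower bound in Theorem 6

Fix a large integer $P$. Put distance one between distinct states within $S$ and within $L$, and distance $P+4$ between $S$ and $L$. Fix $o\in S$.

A gadget opens and closes with a round allowing only $o$, at zero cost. Between them are $P^2$ attack rounds and one toll round, in which landmarks cost zero. While the policy has paid less than $P$ in the gadget, it must be in $S$, and an attack charges $1/P$ to its current state. Afterwards, attacks charge nothing. The policy pays at least $P$ per gadget.

Maintain $2k-1$ offline paths, with one at the attacked state and two at every other state of $S$. Each nonzero attack costs them $1/P$ in total, and each change of attacked state requires one move. All nonzero attacks but the last, together with the moves that follow them, cost at most $1+1/P$ times the policy's cost in those rounds. The total is therefore at most $P+2$. Including travel from and to $o$, one of the paths costs at most
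$$\Gamma=\frac{P+2}{2k-1}+2.$$

Choose a common toll on $S$ that makes the cheapest path from $o$ to $o$ within $S$ cost exactly $\Gamma$. A detour through $L$ costs more than $\Gamma$. From a landmark, it is optimal to wait until the next reset. Thus $w_t(\ell)$ equals $P+4$ plus $\Gamma$ for every gadget not yet opened, and this table can be announced in advance. Repeating the gadget gives ratio at least $P/\Gamma$, which tends to $2k-1$. ∎

### D.3 Complete graphs

Let $M$ be a complete graph, $S=M\setminus L$, and $k=|S|\ge2$. Fix $o\in S$ and use gadgets of $k$ rounds, with allowed states free. The first round allows only $o$, and the second allows $S\setminus\{o\}$. Each further round forbids one more state, choosing the policy's state whenever it is still allowed.

One state survives rounds $2,\dots,k$. Optimal continuations therefore need to switch only on entering and leaving the first round of each gadget. The landmark values count these switches and one initial move, so they do not depend on the policy. The policy pays at least $k-1$ per gadget and the optimum pays at most two. Hence $\mathrm{Raw}_0(M,L)\ge(k-1)/2$. ∎
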